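# How Many Ships Does Information Sharing Take Off the Anchorage? An Exact Formula for Saturated First-come, First-served Port Queues

Claude

*Autonomous unpublished manuscript*

## Abstract

Kitadai et al. showed that ships racing for a first-come, first-served berth can slow down once they know one another's earliest feasible arrival times. We ask by how many ships this shortens the queue when ships also value fuel. We study a saturated port, whose backlog outlasts a common arrival deadline. Each hour of slower sailing is worth $\varepsilon$ hours of earlier service, and ties favour the ship that could have arrived first. For generic data, the complete information game has a unique equilibrium, generated by a processor-sharing flow. For Poisson traffic with bounded workloads and load $\rho>\varepsilon$, we find its long-run slack in closed form. With equal workloads, the anchorage is shorter on average by exactly

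$$\frac{1}{1-\mu q}\ \text{ ships},\qquad \mu=\rho/\varepsilon,$$

where $q$ is the extinction probability of a Poisson($\mu$) branching process. This number tends to one as $\varepsilon\downarrow0$ and diverges as $\varepsilon\uparrow\rho$.

## 1 Introduction

A bulk carrier bound for Port Hedland waits about a hundred hours offshore. Had it spent those hours sailing more slowly, it would have burned less fuel. Kitadai et al. [1] explain this practice, "Sail Fast, Then Wait" (SFTW), as an equilibrium under first-come, first-served (FCFS) berthing. Each vessel privately knows its type, the earliest time at which it can arrive, and hurries for fear of being overtaken. Once types are shared, a vessel facing a long queue can safely delay until just before the next type. They call this outcome Green Navigation and the delay slack.

The vessels in [1] are indifferent to fuel, so Green Navigation is one equilibrium among many, chosen there as a focal point. A vessel that values fuel will accept some risk of being overtaken. This changes the incentives of its neighbours, and the effect can pass along the whole fleet. How many ships then leave the anchorage?

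We answer this question for a saturated port with a common linear fuel saving and ties resolved by type. There are three contributions.

1. **Equilibrium.** For any number of vessels with generic types and workloads, we construct the unique equilibrium. It converges to Green Navigation as the value of fuel vanishes.
2. **Exact Quantification.** For Poisson traffic with bounded workloads, we obtain a formula of Pollaczek–Khinchine type for the long-run slack. The slack is finite exactly when $\varepsilon<\rho$. This is the main result.
3. **Managerial Implication.** Under the same traffic with equal workloads and $\varepsilon<\rho$, suppose that vessels outside a sharing scheme are unobserved and sail at full speed. The scheme has no effect when its coverage is below $1-\varepsilon/\rho$. Above that level, we compute its effect exactly.

Section 2 discusses earlier work, and Section 3 sets up the game. Section 4 solves it, and Section 5 evaluates information sharing. Sections 6 and 7 give limitations and conclusions. The longer proofs are in the appendices.

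## 2 Literature Review

Arrival-time games for stochastic queues go back to Glazer and Hassin [2] and are surveyed in [3]. Linear costs for waiting and late service appear in the concert queueing game [4]. Ravner [5] studies penalties for the order of arrival, including a version with a closing time. The games in [2, 4, 5] have identical players. Heterogeneous feasible sets are the distinctive feature of [1], which finds the pure equilibria without a fuel motive and estimates slack from data.

A saturated port is also an all-pay contest in which earliness is the bid and each player has its own bid cap. Contests with several unequal prizes and no caps are treated in [6, 7, 8]. Our local indifference equations are of the kind used there. Two bidders with a common cap are treated in [9, 10]. The single-item analysis of Liu, Qin and Wang [11] allows unequal caps and essentially covers our two-vessel case. They too resolve a tie at the lower cap in favour of the less constrained player.

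We borrow three further ideas. Our uniqueness proof begins with the exchange argument for zero-sum polymatrix games [12]. The link between processor sharing and branching processes is classical; see [13]. Our last step compares a time average with the average seen by an arrival, as in the mean-value derivation of the Pollaczek–Khinchine formula. In that derivation the two averages are equal [14]. Here they differ, because vessels anticipate later competitors.

We know of no earlier solution of the game with many distinct caps, and of no formula for its mean outcome when the caps are random.

## 3 Model

Vessels $1,\dots,n$ have types $0<t_1<\dots<t_n<T$ and workloads $\gamma_i>0$. Put $t_{n+1}=T$. All these data are common knowledge. The vessels simultaneously choose arrival times $s_i\in[t_i,T]$, possibly at random.

A single berth clears its backlog at time $t_0$ and then serves the vessels in order of arrival, taking time $\gamma_i$ for vessel $i$. Ties go to the smaller type. This rule lets vessel $i$ arrive "just before" $t_{i+1}$, as Green Navigation requires.

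Vessel $i$ maximises the expectation of

$$\varepsilon(s_i-t_i)-(\text{its service completion time}),$$

where $\varepsilon>0$ is the value of the fuel saved per unit of slack. The preferences of [1] correspond to $\varepsilon=0$.

Except in Section 4.3, the port is *saturated*: $t_0\ge T$. The berth then never waits for a vessel. Relative to the SFTW profile $s=t$, the gain of vessel $i$ is

$$G_i(s)=\varepsilon(s_i-t_i)+\sum_{j<i}\gamma_j-\sum_{j\text{ served before }i}\gamma_j .$$

In each pair exactly one vessel is served first, so

$$\sum_i\gamma_iG_i(s)=\varepsilon\sum_i\gamma_i(s_i-t_i). \tag{1}$$

Define

$$A(x)=\sum_{t_i<x}\gamma_i,\qquad K(x)=\sum_i\gamma_i\Pr(t_i<x<s_i),$$

where $\Pr$ refers to the vessels' randomisation. Thus $K(x)$ is the expected workload that could have reached the port but is still at sea. Its integral over $[0,T]$ is the expected value of $\sum_i\gamma_i(s_i-t_i)$.

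We call the data *generic* if

$$\varepsilon(t_l-t_k)\ne\gamma_k+\dots+\gamma_{l-1}\qquad(2\le k<l\le n+1). \tag{2}$$

## 4 Equilibrium Analysis

### 4.1 Complete Information Game

A vessel is indifferent over an interval when its rivals' expected workload arrives at rate $\varepsilon$. If $m$ vessels are randomising, each must therefore contribute at rate $\varepsilon/(m-1)$. This suggests an auxiliary queue whose jobs are the vessels' unspent probabilities, weighted by workload.

A *state* is a finite vector $r\ge0$. Its positive coordinates are *active*, and $m(r)$ is their number. Write $|r|=\sum_jr_j$ and $y(r)=|r|-\max_jr_j$, with $y=0$ for the empty vector.

Under the *sharing flow*, each active coordinate decreases at rate $\varepsilon/(m-1)$ as long as $m\ge2$. Since $y$ decreases at rate $\varepsilon$, the state $D_ur$ reached after time $u$ is defined exactly for $0\le\varepsilon u\le y(r)$. The *release* of vessel $i$ at time $t_i$ appends the coordinate $\gamma_i$.

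**Definition 4.1.** A *path* on $[0,x]$ has a start time $b\le x$ and obeys the following rules.

1. At each time $z\le b$, the incoming state is *full*, that is, equal to $(\gamma_j)_{t_j<z}$.
2. After $b$, the state follows the sharing flow between releases. The flow must be defined throughout.
3. A time in $[b,x]$ whose incoming state has at most one active coordinate is a *handover*. The owner of that coordinate, if any, is the *carrier*. The carrier's coordinate may be cut to any smaller nonnegative value.

We write $r(z)$ for the state after any cut at $z$ and before any release at $z$. A path is *complete* if $x=T$ and $r(T)=0$.

The flow needs two active coordinates. A handover before $x$ must therefore occur at a release time, and its carrier must remain active. Although a path may involve many cuts, its endpoint has only one degree of freedom.

**Lemma 4.2.** *The endpoints of paths on $[0,x]$ form a continuous, coordinatewise nondecreasing curve $\Gamma_x(k)$, $0\le k\le A(x)$, with $|\Gamma_x(k)|=k$. The curve depends only on the vessels with $t_i<x$.*

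Appendix A gives a recursive construction. Taking $x=T$ and $k=0$ shows that a complete path exists.

**Theorem 4.3.** *For generic data, the saturated game has a unique Nash equilibrium. It is obtained from the complete path by*

$$\Pr(s_i>x)=r_i(x)/\gamma_i\qquad(t_i<x\le T). \tag{3}$$

*Every coarse correlated equilibrium has these marginal distributions. The equilibrium gain of vessel $i$ is*

$$v_i=K(t_i)+\varepsilon(b-t_i)^+ . \tag{4}$$

In particular, $K(x)=|r(x)|$. The proof is in Appendix B.

The next lemma separates the roles of earlier and later vessels. A *free run* follows the flow and the releases without cuts. It *lasts* if it is defined up to time $T$. A free run starting at $x$ begins with the release at $x$, if there is one.

**Lemma 4.4.** *For generic data, $0<x<T$ and $0\le k<A(x)$, the equilibrium satisfies $K(x)\le k$ if and only if the free run from $\Gamma_x(k)$ at time $x$ lasts.*

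Thus earlier vessels determine a curve, and later vessels select a point on it. Appendix C contains the proof.

### 4.2 Poisson Traffic

Now let the types form a Poisson process of rate $\lambda$ on $(0,T)$. Workloads are independent of the types and are independent copies of a random variable $\gamma\in(0,\bar\gamma]$. The data are almost surely generic, and the vessels observe them before playing. Put $\rho=\lambda\mathbb E\gamma$.

For $\varepsilon<\rho$, define $\theta>0$ and $\hat\rho$ by

$$\varepsilon\theta=\lambda\,\mathbb E[1-e^{-\theta\gamma}],\qquad \hat\rho=\lambda\,\mathbb E[\gamma e^{-\theta\gamma}]. \tag{5}$$

By strict concavity, the positive root $\theta$ exists and is unique, and $\hat\rho<\varepsilon$.

**Lemma 4.5.** *Let $\varepsilon<\rho$. Start a free run from $r$ at time $0$, with Poisson releases on $(0,\infty)$. Let $\zeta$ be the first time at which $y$ reaches zero. Then*

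$$\mathbb P(\zeta<\infty)=V(r):=e^{-\theta|r|}\Big(1+\sum_j(e^{\theta r_j}-1)\Big).$$

*Moreover, $\mathbb P(\zeta<L)\to V(r)$ as $L\to\infty$, uniformly in $r$.*

The proof is in Appendix D. The value $V(r)$ is the probability that at most one of several independent events occurs, when event $j$ has probability $1-e^{-\theta r_j}$. Appending a coordinate gives

$$V(r,\gamma)=e^{-\theta\gamma}V(r)+(1-e^{-\theta\gamma})e^{-\theta|r|}. \tag{6}$$

This identity leads to the main result.

**Theorem 4.6.** *Consider the saturated game with Poisson traffic and bounded workloads. If $\varepsilon<\rho$, then in equilibrium*

$$\lim_{T\to\infty}\frac1T\,\mathbb E\sum_i\gamma_i(s_i-t_i)=\kappa:=\frac{\rho-\hat\rho}{\theta(\varepsilon-\hat\rho)}. \tag{7}$$

*The long-run mean gain of a vessel with workload $\gamma$ is then*

$$v(\gamma)=e^{-\theta\gamma}\kappa+\frac{1-e^{-\theta\gamma}}{\theta}, \tag{8}$$

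*in the sense that $T^{-1}\mathbb E\sum_i\gamma_if(\gamma_i)v_i\to\lambda\mathbb E[\gamma f(\gamma)v(\gamma)]$ for every bounded measurable $f$.*

*If $\varepsilon\ge\rho$, the limit on the left of (7) is infinite.*

The idea is that the distribution of $\Gamma_x$ is never needed. By Lemmas 4.4 and 4.5, the mean of $K(x)$ is, up to boundary effects, the expected integral of $V$ along the curve. Integrating (6) along the same curve gives (8). The accounting identity (1) then says that $\varepsilon\kappa=\lambda\mathbb E[\gamma v(\gamma)]$, which is a linear equation for $\kappa$. Appendix E gives the full proof.

### 4.3 Shorter Backlogs

The same equilibrium arises when the backlog is much shorter than the horizon, provided that the SFTW queue stays long.

**Proposition 4.7.** *Let $t_0$ be arbitrary and let all workloads be at most $\bar\gamma$. Take $c>0$ and $L\ge3\bar\gamma/c$, and put $H=(2+\varepsilon/c)L$. Suppose that*

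1. *$A(x')-A(x)\ge(\varepsilon+c)(x'-x)$ for all $x,x'\in[0,T]$ with $x'-x\ge L$;*
2. *$t_0+A(x)-x\ge H+\bar\gamma$ for all $x\in[0,T]$.*

*Then the game has the same Nash equilibria as the saturated game. For Poisson traffic with $\rho\ge1$ and $\varepsilon<\rho$, this conclusion holds with probability tending to one if $T\to\infty$ and $t_0/\sqrt T\to\infty$.*

Appendix F proves this by bounding the slack in every equilibrium.

### 4.4 Illustrative Example

Take four vessels with workload $4$ and types $0,2,6,12$. Let $T=14$ and $\varepsilon=1/2$. The complete path starts at $b=2$ and has handovers at $2$, $12$ and $14$. The table gives the arrival probabilities, which are spread uniformly within each interval.

| Vessel | at 2 | (2,6) | (6,10) | (10,12) | at 12 | (12,14) | at 14 |
|---|---|---|---|---|---|---|---|
| 1 | 1/4 | 1/2 | 1/4 | | | | |
| 2 | | 1/2 | 1/4 | 1/4 | | | |
| 3 | | | 1/4 | 1/4 | 1/4 | 1/4 | |
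| 4 | | | | | | 1/4 | 3/4 |

Vessel 1 is cut from $4$ to $3$ at time $2$. This leaves just enough to keep two vessels active until the release at time $12$. Vessel 4 therefore affects the strategy of vessel 1, although their arrival windows are disjoint.

The gains are $1,3,3,1$ and the total expected slack is $16$, in agreement with (1). Green Navigation gives a total slack of $14$.

## 5 Evaluation of Information Sharing

### 5.1 Equilibrium Selection

In a saturated port, Green Navigation is the profile $s_i=t_{i+1}$. A small fuel motive selects it without any appeal to salience.

**Corollary 5.1.** *Put $t_{n+2}=T$ and suppose that $\varepsilon(t_{i+2}-t_i)<\gamma_i$ for all $i$. In the unique equilibrium of the saturated game, vessel $i$ arrives with density $\varepsilon/\gamma_i$ on $[\max(t_i,t_2),t_{i+2}]$, and otherwise at $t_{i+1}$. The equilibrium therefore converges to Green Navigation as $\varepsilon\downarrow0$.*

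*Proof.* The hypothesis implies (2). Start at $b=t_2$, and at each $t_{i+1}$ cut vessel $i$ to $\varepsilon(t_{i+2}-t_{i+1})$. This is a complete path, so Theorem 4.3 applies. ∎

### 5.2 Quantifying the Value of Information

With equal workloads in a saturated port, the number of vessels berthed by a given time does not depend on the strategies. Hence $K(x)/\gamma$ is the expected reduction, relative to SFTW, in the number at anchor.

**Corollary 5.2.** *Consider a saturated port with Poisson traffic, equal workloads and $\mu=\rho/\varepsilon>1$. Let $q\in(0,1)$ solve $q=e^{-\mu(1-q)}$. The long-run mean reduction in the number of vessels at anchor is*

$$\nu(\mu)=\frac1{1-\mu q},$$

*and the long-run mean slack per vessel is $\nu(\mu)/\lambda$.*

*Proof.* Equation (5) gives $e^{-\theta\gamma}=q$, $\theta\gamma=\mu(1-q)$ and $\hat\rho=\rho q$. Substitution in (7) gives $\kappa/\gamma=\nu(\mu)$. ∎

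The number $a=\mu q$ is the root in $(0,1)$ of $ae^{-a}=\mu e^{-\mu}$. Consequently $\nu$ decreases from $\infty$ to $1$, and $\nu(\mu)-1\sim\mu e^{-\mu}$ as $\mu\to\infty$. A weak fuel motive adds exponentially little to the one vessel removed by Green Navigation.

For scale, [1] records 9,539 calls at Port Hedland in three years, or one every 2.76 hours. At that rate the formula gives the following values.

| $\varepsilon/\rho$ | 0.10 | 0.25 | 0.50 | 0.80 | 0.90 | 0.95 |
|---|---|---|---|---|---|---|
| Vessels removed | 1.00 | 1.09 | 1.68 | 4.67 | 9.67 | 19.67 |
| Mean slack (hours) | 2.8 | 3.0 | 4.6 | 12.9 | 26.7 | 54.2 |

These figures illustrate the model and are not estimates for that port.

### 5.3 Partial Coverage

Suppose each vessel belongs to a sharing scheme independently with probability $\alpha$. Members observe one another. Outsiders are unobserved and are assumed to sail at full speed, for example under an utmost dispatch clause.

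**Corollary 5.3.** *In the setting of Corollary 5.2, the scheme removes no vessels if $\alpha<1-\varepsilon/\rho$. If $\alpha>1-\varepsilon/\rho$, the long-run mean number removed is*

$$\nu\!\left(\frac{\alpha\rho}{\varepsilon-(1-\alpha)\rho}\right).$$

*Proof.* Outsiders form an independent Poisson process. A member arriving at $s$ expects outsider workload $(1-\alpha)\rho s$ ahead of it. Members therefore play the game of Section 3 with load $\alpha\rho$ and fuel value $\varepsilon'=\varepsilon-(1-\alpha)\rho$, which is less than $\alpha\rho$. If $\varepsilon'<0$, full speed is strictly dominant. If $\varepsilon'>0$, apply Corollary 5.2. ∎

The effect thus jumps from zero to one vessel as coverage crosses the threshold.

## 6 Discussion

In this model, the length of the backlog does not enter the value of information. With equal workloads, the number of vessels removed depends only on $\varepsilon/\rho$. A fuel or carbon price has almost no effect while this ratio is small, and a large effect as it approaches one.

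The solution also shows a difficulty for voluntary schemes. For $\varepsilon<\rho$, identity (1) gives participants a workload-weighted mean gain of $\varepsilon\kappa/\rho$. A single unanticipated vessel arriving at time $x$ passes expected workload $K(x)$ that it would have followed under SFTW. At a uniformly random time its long-run mean gain is $\kappa$, which is $\rho/\varepsilon$ times that of the participants.

The analysis has limits. It does not cover ports that often fall idle, and real traffic need not be Poisson. A common linear fuel saving is a first-order approximation, which becomes less accurate as slack grows. Under the random tie-breaking of [1], we obtain only arbitrarily accurate approximate equilibria (Appendix B). Finally, we do not determine whether selective disclosure could outperform complete information.

## 7 Conclusion

With a common linear fuel saving and ties resolved by type, the complete information game at a saturated port can be solved exactly. Its equilibrium is generically unique and follows a processor-sharing flow. Under Poisson traffic with equal workloads and $\varepsilon<\rho$, sharing types takes $1/(1-\mu q)$ ships off the anchorage. This is fewer than two ships whenever $\varepsilon\le\rho/2$, however long the backlog is.

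## Appendix A. Proof of Lemma 4.2

We first check that the flow is continuous and monotone. We have $D_ur=((r_j-h)^+)_j$, where $h$ is the unique number between $0$ and the second largest coordinate such that

$$\int_0^h\big(\#\{j:r_j>a\}-1\big)^+\,da=\varepsilon u .$$

If there is only one coordinate, then $u=h=0$. Uniqueness of $h$ and compactness give continuity in $(u,r)$. Increasing $r$ increases $y(r)$ and the integrand, and so decreases $h$, all weakly. Hence, if $r\le r'$ and $D_ur$ is defined, then $D_ur'$ is defined and $D_ur\le D_ur'$. Also, $D_ur$ is nonincreasing in $u$.

The lemma is trivial for $x\le t_1$. Assume it holds at $t_i$, and let $x=t_i+\tau\in(t_i,t_{i+1}]$. Put $p(k)=(\Gamma_{t_i}(k),\gamma_i)$, so that $p(A(t_i))$ is the full state. The possible incoming states at $x$ are the following, whenever they are defined:

- $D_\tau p(k)$ with $0\le k\le A(t_i)$, from paths with $b\le t_i$;
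- $D_up(A(t_i))$ with $0\le u<\tau$, from paths with $b=x-u$.

Move $(k,u)$ from $(0,\tau)$ to $(A(t_i),\tau)$ and then to $(A(t_i),0)$. Along this route, $y(p(k))-\varepsilon u$ is continuous and nondecreasing. It starts at $-\varepsilon\tau$ and ends at a nonnegative value.

On the part of the route where it is nonnegative, $D_up(k)$ traces a continuous nondecreasing curve from a state with $y=0$ to the full state. The states with $y=0$ form an initial part of this curve, with a largest element $z$. This element has at most one active coordinate, so allowing a cut at $x$ replaces that initial part by the segment from $0$ to $z$.

The endpoints therefore form a continuous nondecreasing curve from $0$ to the full state. Distinct comparable states have distinct sums, so the sum parametrises the curve continuously. Only vessels with types below $x$ were used. ∎

## Appendix B. Proof of Theorem 4.3

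For $n=1$ we have $s_1=b=T$, and the claims are immediate. Let $n\ge2$ and fix a complete path. Then $t_2\le b<T$, and at least two vessels are active immediately after every time in $[b,T)$.

Let $\sigma$ be the independent profile defined by (3). Let $e_i$ be the time at which $r_i$ reaches zero, and put $I_i=[\max(t_i,b),e_i]$. The distribution $\sigma_i$ is supported on $I_i$. Its continuous part has positive density there, and its atoms are the cuts of $i$.

**Step 1: $\sigma$ is an equilibrium.** Consider $g_i(x)=G_i(x,\sigma_{-i})$ for $x\in[t_i,T]$.

Before $b$ nobody arrives, so $g_i$ has slope $\varepsilon$. In the interior of $I_i$, no other vessel can be cut, and the others' workload arrives at rate $\varepsilon$. So $g_i$ is constant there. After $e_i$, their workload arrives at rate $\varepsilon m/(m-1)>\varepsilon$, possibly with atoms. So $g_i$ is strictly decreasing there.

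Another vessel can have an atom at the left endpoint of $I_i$ only if that endpoint is $t_i$. Such a vessel has a smaller type and wins the tie. Thus $g_i$ is continuous at the left endpoint. At $e_i$ it can only jump down. It does not jump if $i$ has an atom there, because only one vessel is cut at a time.

Hence all best responses lie in $I_i$, and $\sigma_i$ is concentrated on best responses. Since $g_i(t_i)=K(t_i)$, the maximum of $g_i$ is (4).

**Step 2: no vessel is a carrier twice.** Suppose $j$ is the carrier at $t_k$, and let $t_k<t_l\le e_j$. While $j$ is active, the other coordinates are not cut, and their sum decreases at rate $\varepsilon$ between releases. Their incoming sum at $t_l$ is therefore

$$\gamma_k+\dots+\gamma_{l-1}-\varepsilon(t_l-t_k)>0, \tag{9}$$

where strictness follows from (2). So $j$ is not the carrier at $t_l$.

**Step 3: uniqueness outside a finite set.** Let $\pi$ be a coarse correlated equilibrium. This means that $\pi$ is a distribution on profiles with $G_i(x,\pi_{-i})\le G_i(\pi)$ for every $i$ and every feasible $x$. Every Nash equilibrium has this property.

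For any two pure profiles $s,s'$,

$$\sum_i\gamma_i\big[G_i(s_i,s'_{-i})+G_i(s'_i,s_{-i})\big]=\sum_i\gamma_i\big[G_i(s)+G_i(s')\big].$$

Indeed, the order-dependent terms of each pair $\{i,j\}$ total $-2\gamma_i\gamma_j$ on both sides. Draw $s$ from $\sigma$ and, independently, $s'$ from $\pi$. The identity forces equality in all the inequalities

$$G_i(\sigma_i,\pi_{-i})\le G_i(\pi),\qquad G_i(\pi_i,\sigma_{-i})\le G_i(\sigma).$$

So $\pi_i$ is supported on $I_i$. Moreover, almost every point of $I_i$, and every atom of $\sigma_i$, is a best response to $\pi_{-i}$.

It follows that the distribution function of $\sum_{j\ne i}\gamma_j\pi_j$ agrees almost everywhere on $I_i$ with an affine function of slope $\varepsilon$. By monotonicity, they agree throughout the interior.

Take an open interval between consecutive endpoints of the intervals $I_j$. Let $M$ be the set of vessels active on it, so that $|M|\ge2$. On this interval,

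$$\sum_{j\in M\setminus\{i\}}\gamma_j\pi_j(dx)=\varepsilon\,dx\qquad(i\in M).$$

The only solution is $\gamma_j\pi_j(dx)=\varepsilon\,dx/(|M|-1)$. Thus $\pi_j$ and $\sigma_j$ agree outside a finite set, and have the same total mass in atoms.

**Step 4: location of the atoms.** Suppose $\pi_j$ has an atom at $x$. Then $\sigma_j$ also has an atom. By Step 2 it has only one, at the unique time $c$ when $j$ is a carrier. We show that $x=c$.

Suppose $x<T$, and let $i\ne j$ be active immediately after $x$. Vessel $i$ has best responses to $\pi_{-i}$ decreasing to $x$. If $t_i<x$, arriving just before $x$ would pass the atom of $j$ and be strictly better. Hence $t_i=x$. At least two vessels are active immediately after $x$, so they are exactly $j$ and the vessel released at $x$. This makes $x$ a handover with carrier $j$, so $x=c$.

Suppose instead that $x=T$ and $c=t_k<T$. Then $e_j=T$. By (9), some vessel $i\ge k>j$ has a positive incoming coordinate at $T$. So $\sigma_i$ has an atom at $T$, and $T$ is a best response to $\pi_{-i}$. But $i$ loses the tie with $j$ and would gain by arriving slightly earlier, a contradiction.

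Therefore $\pi_j=\sigma_j$ for all $j$. Every complete path gives an equilibrium, so the complete path is unique as well. ∎

*Other tie-breaking rules.* Move every atom of $\sigma$ earlier by a small $\xi>0$. Under any tie-breaking rule, no action $x$ then earns more than $g_i(x)$. The payoff is unchanged outside the intervals of length $\xi$ crossed by the rivals' atoms. Each vessel's modified strategy therefore earns $v_i-O(\xi)$, so the modified profile is an $O(\xi)$-equilibrium.

## Appendix C. Proof of Lemma 4.4

Suppose $K(x)\le k<A(x)$. Then $b\le x$, and the equilibrium state is $\Gamma_x(K(x))\le\Gamma_x(k)$. By monotonicity of the flow, the free run from $\Gamma_x(k)$ stays above the complete path. Hence it lasts.

Conversely, suppose this free run lasts. By continuity, there is a least $k^*\le k$ for which the free run from $\Gamma_x(k^*)$ lasts. We have $k^*>0$, because a run from the zero state begins with at most one active coordinate.

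If the run from $\Gamma_x(k^*)$ had $y>0$ in its incoming state at every $t_l\in(x,T]$, then $k^*$ could be reduced. So there is a first such $t_l$ at which the incoming state $z$ has $y(z)=0$.

If $t_l=T$, cut to zero. Otherwise, cut to the least multiple of $z$ from which the free run lasts. Then repeat the argument, with the segment from $0$ to $z$ in place of $\Gamma_x$.

After finitely many steps, we have extended a path ending at $\Gamma_x(k^*)$ to a complete path. By Theorem 4.3, $K(x)=k^*\le k$. ∎

## Appendix D. Proof of Lemma 4.5

The probabilistic description of $V$ shows that $0\le V\le1$, with $V=1$ when $m\le1$. Put $Z(r)=V(r)-e^{-\theta|r|}$. We can write

$$V(r)=\sum_{j\text{ active}}e^{-\theta(|r|-r_j)}-(m-1)e^{-\theta|r|}.$$

Along the flow, $|r|-r_j$ decreases at rate $\varepsilon$ for each active $j$, and $|r|$ decreases at rate $\varepsilon m/(m-1)$. Thus $V$ increases at rate $\varepsilon\theta Z$. It is continuous when a coordinate reaches zero.

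By (6), a release changes $V$ by $-(1-e^{-\theta\gamma})Z$. By (5), these jumps have mean rate $-\varepsilon\theta Z$. Therefore the value $M_u$ of $V$ at time $\min(u,\zeta)$, taken right-continuous, is a martingale in $[0,1]$. In particular, the expected sum of its squared jumps is at most one.

Fix $w>0$ with $\mathbb P(\gamma\ge w)>0$. Call a release *close* if it and the preceding release both have workload at least $w$ and are less than $w/(2\varepsilon)$ apart. Almost surely there are infinitely many close releases. Their times $\tau_1<\tau_2<\cdots$ tend to infinity and do not depend on $r$.

No coordinate decreases faster than $\varepsilon$. So, on $\{\tau_l<\zeta\}$, the state just before $\tau_l$ has sum at least $w/2$. Since $Z\ge\theta|r|e^{-\theta|r|}$, the downward jump of $M$ at $\tau_l$ is at least $\beta M_{\tau_l-}\ge\beta M_{\tau_l}$, where

$$\beta=(1-e^{-\theta w})\frac{\theta w}{2+\theta w}.$$

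Put $a_l=\mathbb E[M_{\tau_l};\,\tau_l<\zeta]$. The bound on squared jumps and Jensen's inequality give $\beta^2\sum_la_l^2\le1$. Optional stopping gives

$$V(r)=\mathbb P(\zeta\le\tau_l)+a_l .$$

Hence $a_l$ is nonincreasing, and $a_l\le1/(\beta\sqrt l)$. Letting $l\to\infty$ proves that $V(r)=\mathbb P(\zeta<\infty)$. Finally,

$$0\le V(r)-\mathbb P(\zeta<L)\le\frac1{\beta\sqrt l}+\mathbb P(\tau_l\ge L).$$

The right side does not depend on $r$. Let $L\to\infty$ and then $l\to\infty$. ∎

## Appendix E. Proof of Theorem 4.6

In Steps 1 to 3, assume $\varepsilon<\rho$.

**Step 1: the effect of one additional vessel.** All coordinates are at most $\bar\gamma$, so

$$V(r,\gamma)\le V(r)\le\psi(|r|),\qquad \psi(k):=(1+\theta ke^{\theta\bar\gamma})e^{-\theta k}.$$

Let $\Delta(L)=\sup_r[V(r)-\mathbb P(\zeta<L)]$, and put

$$\eta(L)=\int_0^\infty\min\{\Delta(L),\psi(k)\}\,dk .$$

The function $\eta$ is bounded. By Lemma 4.5 and dominated convergence, it tends to zero.

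Condition on the vessels with types below $x$. This fixes $\Gamma_x$ and leaves the later traffic Poisson. Almost surely, no later release occurs at the exact moment when $y$ reaches zero in a given free run. By Lemma 4.4, for $k<A(x)$ the conditional probability of $K(x)>k$ therefore equals $\mathbb P(\zeta<T-x)$ for the run from $\Gamma_x(k)$. Integrating over $k$ gives

$$\Big|\mathbb EK(x)-\mathbb E\int_0^{A(x)}V(\Gamma_x(k))\,dk\Big|\le\eta(T-x). \tag{10}$$

In particular, $\mathbb EK(x)$ is bounded uniformly in $x$ and $T$.

Let $K^{x,g}$ denote the equilibrium function after a vessel of type $x$ and workload $g$ is added. For almost every $(x,g)$, the data remain almost surely generic. The curve $\Gamma_x$ is unchanged, and the free run now begins by appending $g$. So (10) holds for $K^{x,g}(x)$ with integrand $V(\Gamma_x(k),g)$. Using (6) and $|\Gamma_x(k)|=k$, we obtain, uniformly in $g$,

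$$\mathbb EK^{x,g}(x)=e^{-\theta g}\,\mathbb EK(x)+\frac{1-e^{-\theta g}}{\theta}\big(1-\mathbb Ee^{-\theta A(x)}\big)+O(\eta(T-x)). \tag{11}$$

**Step 2: the initial period is negligible.** If $x<b$, then $K(x)=A(x)$. By Step 1, when $A(x)>0$ this event has conditional probability at most $\psi(k)$ for every $k<A(x)$, and hence at most $\psi(A(x))$. Therefore

$$\mathbb E\sum_i\gamma_i(b-t_i)^+=\int_0^T\mathbb E[A(x);\,x<b]\,dx\le\int_0^T\mathbb E[A(x)\psi(A(x))]\,dx=o(T). \tag{12}$$

The last step holds because $k\psi(k)$ is bounded and tends to zero, while $A(x)\to\infty$ in probability.

**Step 3: solving for the mean.** Put

$$\kappa_T=\frac1T\int_0^T\mathbb EK(x)\,dx=\frac1T\,\mathbb E\sum_i\gamma_i(s_i-t_i).$$

The Mecke equation [15, Theorem 4.1] states that, for a Poisson process $\Pi$ with intensity measure $\Lambda$ and a measurable function $\varphi\ge0$,

$$\mathbb E\sum_{p\in\Pi}\varphi(p,\Pi)=\int\mathbb E\,\varphi(p,\Pi\cup\{p\})\,\Lambda(dp).$$

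Apply it to the points $(t_i,\gamma_i)$ and the summands $\gamma_if(\gamma_i)K(t_i)$, treating the positive and negative parts of $f$ separately. Together with (4), (11) and (12), it gives

$$\frac1T\,\mathbb E\sum_i\gamma_if(\gamma_i)v_i=\lambda\,\mathbb E\Big[\gamma f(\gamma)\Big(e^{-\theta\gamma}\kappa_T+\frac{1-e^{-\theta\gamma}}\theta\Big)\Big]+o(1). \tag{13}$$

For $f=1$, the left side equals $\varepsilon\kappa_T$ by (1). Thus

$$\varepsilon\kappa_T=\hat\rho\,\kappa_T+\frac{\rho-\hat\rho}{\theta}+o(1).$$

Since $\hat\rho<\varepsilon$, this proves (7). Substituting the limit in (13) proves (8).

**Step 4: the case $\varepsilon\ge\rho$.** Before $b$ we have $K=A$. After $b$, the sum of the state decreases at rate at least $\varepsilon$ between releases and stays nonnegative. So, for $L\le x\le T-L$,

$$K(x)\ge\min\Big\{A(x)-A(x-L),\ \sup_{0\le u\le L}\big[\varepsilon u-A(x+u)+A(x)\big]\Big\}.$$

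The distribution of the right side depends only on $L$. Both entries tend to infinity in probability as $L\to\infty$. For the second, this is because a random walk with nonnegative mean and finite positive variance is almost surely unbounded above. Letting $T\to\infty$ and then $L\to\infty$ gives $\kappa_T\to\infty$. ∎

## Appendix F. Proof of Proposition 4.7

**Step 1: under condition 1, slack is almost surely at most $H$ in every Nash equilibrium, for any $t_0$.**

A vessel that moves its arrival earlier advances its service by at least the workload it overtakes. Indeed, before the move, the first overtaken vessel started service no earlier than the deviator starts after it.

It follows that, among the vessels with $t_j<z$, at most one has an atom at $z$. Otherwise the loser of the tie would gain by arriving slightly earlier.

Put $F=A-K$, so that $F(x)=\sum_{t_j<x}\gamma_j\Pr(s_j\le x)$. Fix $x$ with $K(x)>0$. Let $x'=x+\ell$ be the largest support point among vessels with types below $x$, attained by vessel $i$. Compare the deviation to $x$ with best responses of $i$ equal or tending to $x'$. This gives

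$$\sum_{j\ne i}\gamma_j\Pr(x<s_j<x')\le\varepsilon\ell .$$

The remaining contributions to $F(x')-F(x)$ come from vessel $i$, at most one atom at $x'$, and at most one vessel of type $x$. All vessels with types below $x$ have arrived by $x'$, so

$$K(x)\le F(x')-F(x)\le\varepsilon\ell+3\bar\gamma\le\varepsilon\ell+cL. \tag{14}$$

If $\ell\ge L$, condition 1 then gives

$$K(x')\ge K(x)+c(\ell-L). \tag{15}$$

Suppose $K(x)\ge(\varepsilon+c)L$. Then (14) gives $\ell\ge L$, and (15) gives $K(x')\ge K(x)$. Repeating produces infinitely many steps of length at least $L$ in $[0,T]$, which is impossible.

Hence $K<(\varepsilon+c)L$ everywhere. By (15), every such $\ell$ is at most $H$. So all vessels with types below $x$ arrive by $x+H$, and this is also true when $K(x)=0$. Letting $x\downarrow t_j$ shows that $s_j\le t_j+H$ almost surely.

**Step 2: the berth never waits.** Suppose all vessels but one have slack at most $H$. The workload arriving strictly before a time $x\in[H,T]$ is then at least $A(x-H)-\bar\gamma$. By condition 2, this is at least $x-t_0$. For $x<H$, condition 2 at time zero gives $t_0\ge x$.

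By induction along the service order, each vessel starts service at $t_0$ plus the workload ahead of it. So payoffs agree, up to constants, with those of the saturated game. This holds at every profile with slack at most $H$ and after every unilateral deviation from it. Step 1 applies to both games, so their Nash equilibria coincide.

**Step 3: Poisson traffic.** Take $c=(\rho-\varepsilon)/2$ and $L=C\log T$. By Chernoff's bound, an interval of length $\ell$ carries workload below $(\rho-c/2)\ell$ with probability exponentially small in $\ell$. Take a union bound over intervals with integer endpoints and length at least $L-2$, and round other intervals inwards. For large $C$, condition 1 then holds with probability tending to one.

By Doob's inequality, $T^{-1/2}\sup_{x\le T}|A(x)-\rho x|$ is bounded in probability. Since $\rho\ge1$, $H=O(\log T)$ and $t_0/\sqrt T\to\infty$, condition 2 also holds with probability tending to one. ∎
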